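\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{array,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}_0}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for the Prox-Convex Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
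\maketitle

\begin{abstract}
The prox-convex method of Uzun, Luo, A\c{c}{\i}kme\c{s}e, and Aravkin minimizes
$F(x)=g(x)+h(C(x))+s(R(x))$ using convex models, a variable proximal metric, and a ratio test.
We give a short proof of its convergence theorem: $O(\varepsilon^{-2})$ complexity, $Q$-linear
convergence of the values under a step-size error bound, and stationarity of cluster points.
The proof keeps track of a nonnegative number familiar from bundle methods, the linearization
error of the subproblem. The predicted decrease, the actual decrease, and the optimality gap are
each estimated by a linear combination of this number and the squared step. Step acceptance and
the linear rate then follow by comparing coefficients, and Fr\'echet stationarity follows by
taking one limit. Neither Ekeland's principle nor nonconvex subdifferential calculus is used.
The rate is at least as good as the original one, and linear convergence is also obtained when
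the proximal weights fall below the acceptance threshold. We prove the accompanying regularity
theorem directly from the convex model.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:F}
\min_{x\in\R^m}\ F(x)=g(x)+h(C(x))+s(R(x)),\qquad R=(r_1,\dots,r_n).
\end{equation}
The convex data are a proper closed function $g:\R^m\to\R\cup\{+\infty\}$ and finite functions
$h:\R^p\to\R$ and $r_i:\R^m\to\R$. The maps $C:\R^m\to\R^p$ and $s:\R^n\to\R$ are of class
$\mathcal C^1$.

Uzun, Luo, A\c{c}{\i}kme\c{s}e, and Aravkin~\cite{ULAA} solve \eqref{eq:F} by the
\emph{prox-convex} iteration
\[
x_{k+1}=\arg\min_y\Big\{F(y;x_k)+\tfrac12\|y-x_k\|_{Q_k}^2\Big\},
\]
in which $F(\cdot;x_k)$ is a convex model and a ratio test adjusts the matrix $Q_k\succ0$.
Their main convergence result has three parts \cite[Thms.~3.2--3.4]{ULAA}. The prox-gradient
$Q_k(x_k-x_{k+1})$ falls below $\varepsilon$ in norm within $O(\varepsilon^{-2})$ accepted steps.
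The values converge $Q$-linearly, with an explicit factor, if a step-size error bound holds and
the metrics are large enough. Every cluster point is limiting-stationary, and by a separate
regularity theorem \cite[Thm.~3.1]{ULAA} also Fr\'echet stationary.

We reprove all four theorems, under the same numbers, together with the estimates on which they
depend. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[hbt]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{|l|Y|Y|}
\hline
\textbf{Conclusion} & \textbf{Argument in \cite{ULAA}} & \textbf{Argument here}\\
\hline
Acceptance, complexity & Strong convexity, an estimate of the ratio, telescoping
 & Compare coefficients in \eqref{eq:pred} and \eqref{eq:act}, then telescope\\
\hline
Linear rate & Three-point inequality, a gradient inequality lemma, a quotient of successive
 differences, step-dependent factors
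 & Put $y=x^\star$ in \eqref{eq:gap} and compare coefficients\\
\hline
Fr\'echet stationarity & The Taylor-like model theorem of \cite{DIL}, which rests on Ekeland's
 principle, followed by the regularity theorem
 & Let $k\to\infty$ in \eqref{eq:gap}\\
\hline
Regularity & Nonconvex chain rule, coderivative chain rule, nonconvex sum rule
 & Shift $\epi F$ onto a convex set; not needed for convergence\\
\hline
\end{tabularx}
\caption{The two proofs. Both begin with the same Taylor estimate for the model.}
\label{tab:compare}
\end{table}

\paragraph{Related Works:}
For $s=0$ the model is that of the \textbf{prox-linear method}. Reading first-order information
about a convex-composite function from its convex model is classical; see Burke~\cite{Burke}.
Cartis, Gould, and Toint~\cite{CGT} proved $O(\varepsilon^{-2})$ complexity with a ratio test.
Drusvyatskiy and Lewis~\cite{DL} obtained a linear rate by evaluating a gradient inequality at
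the limit point. The proof in \cite{ULAA} follows theirs, and we use the same test point.

The theory of \textbf{Taylor-like models} of Drusvyatskiy, Ioffe, and Lewis~\cite{DIL} uses
Ekeland's principle to find a nearly stationary point close to each iterate. It permits nonconvex
models, but it takes $F(x_{k_j})\to F(\bar x)$ as a hypothesis. For convex models, Ochs, Fadili,
and Brox~\cite{OFB} establish this convergence of values in a separate step, by testing the
subproblem at the cluster point. Passing to the limit in a surrogate inequality is also the usual
way to analyze majorization-minimization~\cite{RHL}.

Our main device comes from \textbf{bundle methods}. The number $e_k$ of Lemma~\ref{lem:key} is
their aggregate linearization error. For convex objectives, the splitting \eqref{eq:pred} and the
passage to the limit in an $\varepsilon$-subgradient inequality are standard \cite{CL,HUL}, and
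Robinson~\cite{Robinson} derived linear rates for $\varepsilon$-subgradient descent. Atenas,
Sagastiz\'abal, Silva, and Solodov~\cite{ASSS} treat model-based descent for weakly convex
functions, and theirs is the closest general framework we know. They work with exact subgradients
at auxiliary points and assume a subdifferential error bound. Xu, Li, and Pong~\cite{XLP} analyze
that scheme under the Kurdyka--\L{}ojasiewicz property. Inequality \eqref{eq:gap} has the form of
the regularized stationarity condition of Liang, Monteiro, and Zhang~\cite[Def.~2.4]{LMZ}.

\paragraph*{Main contributions:}
The contribution is a simpler proof, built from the known devices credited above. It uses no
auxiliary points, and it does not require showing that $F$ is weakly convex.

\smallskip\noindent\emph{One lemma for all three conclusions.}
The estimates of \cite{ULAA} either drop $e_k$ or eliminate it. When it is retained, acceptance,
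complexity, the explicit rate, and stationarity each follow in a few lines from one subgradient
inequality (Lemma~\ref{lem:key}).

\smallskip\noindent\emph{Strength and scope.}
No hypothesis is added. The linear rate extends to runs in which steps are rejected
(Theorem~\ref{thm:linear}). At each cluster point $\bar x$ we obtain a global quadratic minorant,
and $F(x_k)\to F(\bar x)$ comes from the same limit (Theorem~\ref{thm:stat}). One constant in
\cite{ULAA} needs a small correction, explained in Remark~\ref{rem:q}. We do not revisit the
remarks that \cite{ULAA} draws from \cite{DIL} on inexact solves, slope estimates, and sufficient
conditions for the error bound, nor its appendix on model accuracy. None of these is part of the
four theorems.

\medskip\noindent\textbf{Notation.}
Norms are Euclidean or spectral, and $\|u\|_Q^2=\ip{u}{Qu}$. The Fr\'echet subdifferential
$\widehat\partial F(x)$ consists of the $v$ with $F(y)\ge F(x)+\ip{v}{y-x}+o(\|y-x\|)$. It is
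contained in the limiting subdifferential $\partial F(x)$. From convex analysis we use two rules
\cite[Thms.~23.8, 23.9]{Rock}. Subdifferentials of proper convex functions add when all summands
but at most one are finite everywhere. If $h$ is finite and convex, the subdifferential of
$y\mapsto h(Ay+b)$ is $A^\top\partial h(Ay+b)$.

\section{Prox-convex}
We recall the hypotheses and the algorithm of \cite{ULAA}.

\subsection{Assumptions}
The first assumption is used only for the regularity theorem.

\begin{assumption}[Monotone or smooth at $\bar x\in\dom F$]\label{as:mono}
There is a neighborhood $W$ of $R(\bar x)$ such that, for each $i$, either $\nabla_i s\ge0$ on $W$
or $r_i$ is $\mathcal C^1$ near $\bar x$.
\end{assumption}

The second is in force from Section~\ref{sec:descent} onward.

\begin{assumption}[Lipschitz data]\label{as:lip}
The starting point $x_0$ lies in $\dom F$, and $\X=\{x:F(x)\le F(x_0)\}$ is compact. The maps
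$h$, $r_i$, $\nabla C$, $\nabla s$ are Lipschitz with constants $L_h$, $L_{r_i}$, $\beta_C$,
$\beta_s$. Let $\mathcal I^-$ be the set of $i$ such that $\nabla_i s(R(x))<0$ for some $x\in\X$.
If $\mathcal I^-\neq\emptyset$, then $\|\nabla s(R(x))\|\le L_s$ on $\X$, and $r_i$ has a
$\beta_{r_i}$-Lipschitz gradient for each $i\in\mathcal I^-$.
\end{assumption}

Put $L_R=(\sum_i L_{r_i}^2)^{1/2}$, $\beta_R=(\sum_{i\in\mathcal I^-}\beta_{r_i}^2)^{1/2}$, and
\[
L_U=L_h\beta_C+\beta_sL_R^2,\qquad L_L=L_U+L_s\beta_R,
\]
where $L_s\beta_R=0$ if $\mathcal I^-=\emptyset$.

\subsection{Method}
For a center $x$, write $w=\nabla s(R(x))$. The model is
\begin{align*}
F(y;x)={}&g(y)+h\big(C(x)+\nabla C(x)(y-x)\big)+s(R(x))\\
&+\sum_{w_i\ge0}w_i\big(r_i(y)-r_i(x)\big)+\sum_{w_i<0}w_i\ip{\nabla r_i(x)}{y-x}.
\end{align*}
The gradients in the last sum exist for $x$ near $\bar x$ under Assumption~\ref{as:mono}, and for
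$x\in\X$ under Assumption~\ref{as:lip}. The function $F(\cdot;x)$ is proper, closed, and convex.
We have $F(y)=F(y;x)+E_x(y)$, with the finite error term
\begin{equation}\label{eq:E}
\begin{aligned}
E_x(y)={}&\big[h(C(y))-h\big(C(x)+\nabla C(x)(y-x)\big)\big]\\
&+\big[s(R(y))-s(R(x))-\ip{w}{R(y)-R(x)}\big]\\
&+\sum_{w_i<0}w_i\big[r_i(y)-r_i(x)-\ip{\nabla r_i(x)}{y-x}\big].
\end{aligned}
\end{equation}
A \emph{trial} at $x_k$ with metric $Q_k\succ0$ computes the unique minimizer $x_k^+$ of
$F(\cdot;x_k)+\frac12\|\cdot-x_k\|_{Q_k}^2$, and sets
\begin{gather*}
d_k=x_k^+-x_k,\qquad \G_k=-Q_kd_k,\\
\Pred_k=F(x_k)-F(x_k^+;x_k)-\tfrac12\|d_k\|_{Q_k}^2,\qquad \Act_k=F(x_k)-F(x_k^+).
\end{gather*}
The vector $\G_k$ is the metric prox-gradient, written $\G_{Q_k}(x_k)$ in \cite{ULAA}.

\subsection{Adaptive proximal metric}
The metric is $Q_k=\mu_kI+H_k^+$, where $H_k^+$ is the projection onto the positive semidefinite
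cone of
\begin{equation}\label{eq:H}
H_k=\sum_j u_j\nabla^2C_j(x_k)+J^\top\nabla^2s(R(x_k))\,J+\sum_{w_i<0}w_i\nabla^2r_i(x_k).
\end{equation}
Here $u\in\partial h(C(x_k))$, $w=\nabla s(R(x_k))$, and row $i$ of $J$ is a subgradient of $r_i$
at $x_k$. The first block, the second block, and each term of the last sum are optional, and are
omitted when the function concerned is not $\mathcal C^2$. Algorithm~\ref{alg} chooses $\mu_k$.
Once an inner loop has ended, the index $k$ refers to its accepted trial. Statements about limits
and cluster points refer to runs that do not stop.

\begin{algorithm}[htbp]
\caption{Prox-convex \cite[Alg.~1]{ULAA}}\label{alg}
\begin{algorithmic}[1]
\State Given $x_0$; $\mu_0,\mu_{\min}>0$; $0<\alpha_1<\alpha_2<1$;
 $0<\nu_{\rm dec}<1<\nu_{\rm inc}$; $\epsilon_{\rm term}\ge0$
\For{$k=0,1,2,\dots$}
 \State Form $H_k^+$
 \Repeat
  \State Run a trial with $Q_k=\mu_kI+H_k^+$
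  \State \textbf{if} $\Pred_k=0$ or $\|\G_k\|\le\epsilon_{\rm term}$ \textbf{then return} $x_k$
  \State $\rho_k\gets\Act_k/\Pred_k$
  \State \textbf{if} $\rho_k<\alpha_1$ \textbf{then} $\mu_k\gets\nu_{\rm inc}\mu_k$
   \Comment{rejection}
 \Until{$\rho_k\ge\alpha_1$}
 \State $x_{k+1}\gets x_k^+$
 \State $\mu_{k+1}\gets\max\{\mu_{\min},\nu_{\rm dec}\mu_k\}$ if $\rho_k>\alpha_2$, and
  $\mu_{k+1}\gets\mu_k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We prove, in order, (i) regularity of $F$ (Theorem~\ref{thm:reg}); (ii) the estimates for one
trial, and with them descent and complexity (Theorem~\ref{thm:descent}); (iii) the linear rate
(Theorem~\ref{thm:linear}); and (iv) stationarity (Theorem~\ref{thm:stat}). Parts (ii)--(iv) do
not use part (i), so the convergence proof starts in Section~\ref{sec:descent}.

\subsection{Subdifferential Regularity}
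A vector $\xi$ is a \emph{regular normal} to a set $S$ at $z\in S$ if
$\ip{\xi}{z'-z}\le o(\|z'-z\|)$ for $z'\in S$. For convex $S$ this is equivalent to
$\ip{\xi}{z'-z}\le0$ on $S$. A \emph{limiting normal} at $z$ is a limit of regular normals at
points of $S$ tending to $z$. The closed function $F$ is \emph{subdifferentially regular} at
$\bar x$ if all limiting normals to $\epi F$ at $(\bar x,F(\bar x))$ are regular. A vector $v$
lies in $\widehat\partial F(\bar x)$, respectively $\partial F(\bar x)$, exactly when $(v,-1)$ is
a regular, respectively limiting, normal at that point \cite[Thm.~6.9, Def.~7.25, Thm.~8.9]{RW}.

\begin{theorem}[Regularity]\label{thm:reg}
If Assumption~\ref{as:mono} holds at $\bar x$, then $F$ is subdifferentially regular at $\bar x$,
and
\[
\partial F(\bar x)=\widehat\partial F(\bar x)
=\partial g(\bar x)+\nabla C(\bar x)^\top\partial h(C(\bar x))
+\sum_{i=1}^n\nabla_is(R(\bar x))\,\partial r_i(\bar x),
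\]
where $\partial r_i(\bar x)=\{\nabla r_i(\bar x)\}$ whenever $r_i$ is $\mathcal C^1$ near $\bar x$.
\end{theorem}

\begin{proof}
Let $(x,a)\in\epi F$ with $x$ near $\bar x$. Finite convex functions are locally Lipschitz, so
\eqref{eq:E} gives $E_x(x)=0$ and $E_x(y)=o(\|y-x\|)$. The shift $(y,t)\mapsto(y,t-E_x(y))$ maps
$\epi F$ onto the convex set $\epi F(\cdot;x)$. It fixes $(x,a)$, leaves $y$ unchanged, and moves
$t$ by $o(\|y-x\|)$, so the two sets have the same regular normals at $(x,a)$. Thus
$(v,-\lambda)$ is a regular normal to $\epi F$ at $(x,a)$ if and only if
\begin{equation}\label{eq:normal}
\ip{v}{y-x}\le\lambda\big(t-E_x(y)-a\big)\qquad\text{for all }(y,t)\in\epi F.
\end{equation}
For fixed $y$, the error $E_x(y)$ is continuous in $x$ near $\bar x$. Indeed, the last sum in
\eqref{eq:E} can be taken over the fixed set of $i$ with $r_i$ of class $\mathcal C^1$ near
$\bar x$, with coefficients $\min\{w_i,0\}$. Hence \eqref{eq:normal} is preserved when
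$(x,a)\to(\bar x,F(\bar x))$ and $(v,\lambda)$ converges. This is regularity.

For $(x,a,\lambda)=(\bar x,F(\bar x),1)$, condition \eqref{eq:normal} says that $v$ is a
subgradient of the convex function $F(\cdot;\bar x)$ at $\bar x$. The two rules of convex
calculus give the formula.
\end{proof}

\subsection{Global descent and complexity bound}\label{sec:descent}
Apart from convexity of the model, the structure of $F$ enters only through the next lemma. Its
first assertion is the Taylor estimate of \cite[Lem.~3.1]{ULAA}, proved in the same way.

\begin{lemma}[Model error and curvature]\label{lem:model}
If $x_k\in\X$, then
\[
-\tfrac{L_L}{2}\|y-x_k\|^2\le E_{x_k}(y)\le\tfrac{L_U}{2}\|y-x_k\|^2\quad\text{for all }y,
\qquad\text{and}\qquad 0\preceq H_k^+\preceq L_UI.
\]
\end{lemma}

\begin{proof}
A map with $\beta$-Lipschitz derivative differs from its linearization by at most $\beta/2$ times
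the squared increment. So, in units of $\frac12\|y-x_k\|^2$, the first two lines of \eqref{eq:E}
are at most $L_h\beta_C$ and $\beta_sL_R^2$ in absolute value. The third line is at most $0$ by
convexity of the $r_i$, and at least $-L_s\beta_R$ by the Cauchy--Schwarz inequality.

The first block of \eqref{eq:H} is the Hessian of $\ip{u}{C(\cdot)}$ with $\|u\|\le L_h$, so its
norm is at most $L_h\beta_C$. The second has norm at most $\beta_sL_R^2$, because row $i$ of $J$
has norm at most $L_{r_i}$. The third is negative semidefinite. Thus $H_k\preceq L_UI$, and the
projection only replaces negative eigenvalues by zero.
\end{proof}

The rest of the paper is deduced from the following three relations.

\begin{lemma}[One trial]\label{lem:key}
For a trial at $x_k\in\X$, let $\sigma_k=\lambda_{\min}(Q_k)$ and
\[
e_k=F(x_k)-F(x_k^+;x_k)-\|d_k\|_{Q_k}^2.
\]
Then $e_k\ge0$, and
\begin{align}
\Pred_k&=e_k+\tfrac12\|d_k\|_{Q_k}^2,\label{eq:pred}\\
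\Act_k&\ge e_k+\tfrac12\big(2-L_U/\sigma_k\big)\|d_k\|_{Q_k}^2,\label{eq:act}\\
F(x_k)-F(y)&\le e_k+\ip{\G_k}{x_k-y}+\tfrac{L_L}{2}\|x_k-y\|^2
\qquad\text{for all }y.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
The definitions give \eqref{eq:pred} and $\Act_k=e_k+\|d_k\|_{Q_k}^2-E_{x_k}(x_k^+)$. By
Lemma~\ref{lem:model}, $E_{x_k}(x_k^+)\le\frac{L_U}{2\sigma_k}\|d_k\|_{Q_k}^2$, which proves
\eqref{eq:act}. Optimality of $x_k^+$ means that $\G_k$ is a subgradient of the convex function
$F(\cdot;x_k)$ at $x_k^+$, so
\[
F(y;x_k)\ge F(x_k^+;x_k)+\ip{\G_k}{y-x_k^+}=F(x_k)-e_k+\ip{\G_k}{y-x_k}.
\]
Adding $E_{x_k}(y)\ge-\frac{L_L}{2}\|y-x_k\|^2$ gives \eqref{eq:gap}. The choice $y=x_k$ gives
$e_k\ge0$.
\end{proof}

Set $\psi=L_U/(2-\alpha_1)$ and $\Delta_F=F(x_0)-\inf F$. The latter is finite because $F$ is
closed and $\X$ is compact.

\begin{theorem}[Acceptance, descent, and complexity]\label{thm:descent}
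The iterates of Algorithm~\ref{alg} stay in $\X$, and the following hold.
\begin{enumerate}
\item[(i)] No trial with $\sigma_k\ge\psi$ is rejected. An inner loop entered with weight $\mu$
has no rejection if $\mu\ge\psi$, and at most $\lceil\log(\psi/\mu)/\log\nu_{\rm inc}\rceil$
rejections otherwise. All trial metrics satisfy
\begin{equation}\label{eq:spec}
\underline q\,I\preceq Q_k\preceq\overline q\,I
\end{equation}
with $\underline q=\min\{\mu_0,\mu_{\min}\}$ and
$\overline q=\max\{\mu_0,\mu_{\min},\nu_{\rm inc}\psi\}+L_U$.
\item[(ii)] Every accepted step satisfies
\begin{equation}\label{eq:dec}
F(x_k)-F(x_{k+1})\ge\alpha_1e_k+\tfrac{\alpha_1}{2}\|d_k\|_{Q_k}^2
\ge\tfrac{\alpha_1}{2}\|d_k\|_{Q_k}^2\ge\tfrac{\alpha_1\underline q}{2}\|d_k\|^2.
\end{equation}
The series $\sum_ke_k$ and $\sum_k\|d_k\|_{Q_k}^2$ converge, and $e_k$, $d_k$, $\G_k$ tend to zero.
Over the first $N$ accepted steps,
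\[
\min_{k<N}\|\G_k\|^2\le\frac1N\sum_{k<N}\|\G_k\|^2\le\frac{2\,\overline q\,\Delta_F}{\alpha_1N}.
\]
In particular, $\|\G_k\|\le\varepsilon$ occurs within $O(\varepsilon^{-2})$ accepted steps, unless
the algorithm stops first.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose $x_k\in\X$. A trial that does not stop the algorithm has $\Pred_k>0$ by
\eqref{eq:pred}. If it is accepted, then $F$ decreases, so the iterates stay in $\X$ by induction.
The condition $\sigma_k\ge\psi$ reads $2-L_U/\sigma_k\ge\alpha_1$. Comparing coefficients in
\eqref{eq:pred} and \eqref{eq:act} then gives $\Act_k\ge\alpha_1\Pred_k$. Since
$\sigma_k\ge\mu_k$, the weight is multiplied by $\nu_{\rm inc}$ only while it is below $\psi$.
This bounds the number of rejections and keeps the weight between $\min\{\mu_0,\mu_{\min}\}$ and
$\max\{\mu_0,\mu_{\min},\nu_{\rm inc}\psi\}$. Now \eqref{eq:spec} follows from
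$0\preceq H_k^+\preceq L_UI$.

(ii) The ratio test, \eqref{eq:pred}, and \eqref{eq:spec} give \eqref{eq:dec}. Summation yields
$\sum_k\big(e_k+\frac12\|d_k\|_{Q_k}^2\big)\le\Delta_F/\alpha_1$. The remaining claims follow from
\begin{equation}\label{eq:G}
\|\G_k\|^2=\ip{d_k}{Q_k^2d_k}\le\overline q\,\|d_k\|_{Q_k}^2,
\end{equation}
which holds by \eqref{eq:spec}.
\end{proof}

\begin{remark}[Spectral constants]\label{rem:q}
Part (ii) and all later results hold for \emph{any} positive $\underline q,\overline q$ satisfying
\eqref{eq:spec}. The constants in \cite[Lem.~3.4]{ULAA} are the same $\underline q$ and
$\overline q=\max\{\mu_0,\nu_{\rm inc}\psi\}+L_L$. If $\mu_{\min}\le\mu_0$, this $\overline q$ is
at least as large as ours, so it may be used. For large $\mu_{\min}$ it need not bound the metrics;
see the Appendix.
\end{remark}

\subsection{Linear rate of convergence}
Under an error bound, the right side of \eqref{eq:gap} is also controlled by $e_k$ and
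$\|d_k\|_{Q_k}^2$.

\begin{definition}[Step-size error bound, as in \cite{ULAA}]\label{def:eb}
The metric step-size error bound holds at a cluster point $x^\star$ of the iterates if there are
$\kappa>0$ and $K$ such that $\|x_k-x^\star\|\le\kappa\|\G_k\|$ for all $k\ge K$.
\end{definition}

\begin{theorem}[$Q$-linear convergence]\label{thm:linear}
Suppose the error bound holds at $x^\star$. Put $F^\star=F(x^\star)$ and
$\Lambda=\overline q\,\kappa(2+L_L\kappa)$. Then
\[
0\le F(x_{k+1})-F^\star\le q\,\big(F(x_k)-F^\star\big)\qquad\text{for all }k\ge K,
\]
with $q=1-\alpha_1\min\{1,1/\Lambda\}$. If $\underline q\ge L_U/(2-\alpha_1)$, then no trial is
rejected, and one may also take
\begin{equation}\label{eq:rate}
q=1-\min\Big\{1,\frac{2-L_U/\underline q}{\Lambda}\Big\}
\ \le\ q^\star:=1-\min\Big\{1,\frac{2-L_U/\underline q}{\overline q\,(2+L_L)\,\bar\kappa^2}\Big\}<1,
\qquad\bar\kappa=\max\{1,\kappa\}.
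\end{equation}
\end{theorem}

\begin{proof}
Since $F$ is closed and the values decrease, $F^\star\le F(x_k)$ for all $k$. Take $y=x^\star$ in
\eqref{eq:gap}, and apply the error bound and \eqref{eq:G}. For $k\ge K$,
\[
F(x_k)-F^\star\le e_k+\big(\kappa+\tfrac{L_L}{2}\kappa^2\big)\|\G_k\|^2
\le e_k+\tfrac{\Lambda}{2}\|d_k\|_{Q_k}^2.
\]
On the other hand,
\[
F(x_k)-F(x_{k+1})\ge a\,e_k+\tfrac b2\|d_k\|_{Q_k}^2
\]
holds with $(a,b)=(\alpha_1,\alpha_1)$ by \eqref{eq:dec}, and with $(a,b)=(1,2-L_U/\underline q)$
by \eqref{eq:act}. Whenever $b>0$, comparing coefficients gives
\[
F(x_k)-F(x_{k+1})\ge\min\{a,b/\Lambda\}\,\big(F(x_k)-F^\star\big).
\]
The first pair gives the first factor. If $\underline q\ge\psi$, then no trial is rejected by
Theorem~\ref{thm:descent}(i), and the second pair has $b\ge\alpha_1>0$. It gives \eqref{eq:rate},
because $\Lambda\le\overline q\,(2+L_L)\bar\kappa^2$.
\end{proof}

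\begin{remark}[Comparison with the original rate]
The factor $q^\star$ is that of \cite[Thm.~3.3]{ULAA}. That theorem assumes
$\underline q>L_U/(2-\alpha_1)$, so its ratio test never rejects a step. Our first factor applies
to every choice of $\mu_0,\mu_{\min}>0$.
\end{remark}

\subsection{Stationarity of cluster points}
It remains to take the limit in \eqref{eq:gap} with $y$ fixed.

\begin{theorem}[Stationarity]\label{thm:stat}
The iterates have a cluster point. Every cluster point $\bar x$ satisfies $F(x_k)\to F(\bar x)$ and
\begin{equation}\label{eq:stat}
F(y)\ge F(\bar x)-\tfrac{L_L}{2}\|y-\bar x\|^2\qquad\text{for all }y\in\R^m.
\end{equation}
In particular, $0\in\widehat\partial F(\bar x)\subset\partial F(\bar x)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:descent}, the iterates lie in the compact set $\X$, the values decrease to a
finite limit $F_\infty$, and $e_k$ and $\G_k$ tend to zero. Along a subsequence converging to
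$\bar x$, closedness of $F$ and \eqref{eq:gap} give
\[
F(\bar x)\le F_\infty\le F(y)+\tfrac{L_L}{2}\|\bar x-y\|^2\qquad\text{for all }y.
\]
This proves \eqref{eq:stat}, and $y=\bar x$ gives $F_\infty=F(\bar x)$.
\end{proof}

\begin{remark}[Termination]
By \eqref{eq:pred} and \eqref{eq:G}, every trial satisfies $e_k\le\Pred_k$ and
$\|\G_k\|^2\le2\overline q\,\Pred_k$. A small predicted decrease therefore makes \eqref{eq:gap} an
approximate form of \eqref{eq:stat} at $x_k$ itself. If the algorithm stops with $\Pred_k=0$ or
$\G_k=0$, then $d_k=0$ and $e_k=0$, so the returned point satisfies \eqref{eq:stat} exactly.
\end{remark}

\section{Appendix}
\subsection{Dependence of the upper spectral bound on the minimum weight}
This example explains the correction in Remark~\ref{rem:q}; no proof above uses it. Let $m=1$ and
$g(x)=x^2/2$, and let $h$, $C$, $s$, $R$ vanish, so that $L_U=L_L=0$. Take $x_0=1$,
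$\epsilon_{\rm term}=0$, $\mu_0=1$, and $\mu_{\min}=9$. A trial gives
\[
x_k^+=\G_k=\frac{\mu_k}{1+\mu_k}\,x_k,\qquad \rho_k=\frac{1+2\mu_k}{1+\mu_k}>1.
\]
Hence $Q_k=9$ for all $k\ge1$, whereas the formula in \cite[Lem.~3.4]{ULAA} gives $\overline q=1$.
The error bound holds at $x^\star=0$ with $\kappa=2$. With $\overline q=1$, the factor $q^\star$
in \eqref{eq:rate} would be $3/4$, but $F(x_{k+1})/F(x_k)=0.81$ for $k\ge1$. The rate theorem must
therefore be read with a $\overline q$ that does bound the metrics, such as the one in
Theorem~\ref{thm:descent}(i).

\end{document}
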